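\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title[Crystallisation in the smallest convex $k$-gon]{Crystallisation in the smallest convex $k$-gon containing $n$ congruent disks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A(n,k)$ be the least area of a convex $k$-gon containing $n$ non-overlapping unit disks. Let $g(n,k)$ be the explicit upper bound given by Groemer packings of at least $n$ disks. For $k=4,5$ and all large $n$ we prove that $0\le g(n,k)-A(n,k)\le\exp(-n^c)$, and we determine the optimal polygons to the same precision. The error cannot be removed: for $k=4$ and almost all $n$, no optimal packing is part of a hexagonal packing. For $k\ge6$ we prove that $A(n,k)=g(n,k)$ for every $n\ge3$. In particular, the optimal packings are always Groemer packings if and only if $k\ge6$, which answers a question of Erdenebaatar and Ninjbat. The main tool is a rigidity theorem for packings whose deficit in Oler's inequality may be almost as large as the perimeter.
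\end{abstract}
\maketitle

\section{Introduction}
Two classical questions about finitely many unit disks differ in how much freedom the container has.
\begin{itemize}
\item \textit{Any convex container.} Wegner \cite{wegner} gave a lower bound for the area. It is attained by a piece of the hexagonal packing except for the \emph{exceptional} numbers $n$, which have density $1/24$ \cite{br}.
\item \textit{A container of fixed shape.} Oler \cite{oler2} found the smallest equilateral triangle for $T_m=m(m+1)/2$ disks and observed that $T_m-2$ disks fit in a smaller one. Wang, Yue and Zeng \cite{wyz} recently proved the Erd\H{o}s--Oler conjecture that $T_m-1$ disks do not. Most other cases have only been studied numerically \cite{gl}.
\end{itemize}

Erdenebaatar and Ninjbat \cite{en} posed a question lying between the two.
\begin{problem}\label{pr}
Determine the least area $A(n,k)$ of a convex $k$-gon in which $n$ unit disks can be packed.
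\end{problem}
From Wegner's inequality they obtained a lower bound which is attained when $6\mid k$ and $n$ is not exceptional, and in some cases with $n\le6$. They asked whether an optimal packing is always a Groemer packing, that is, a convex piece of the hexagonal packing cut out along its rows. For $k=4,5$ their bound turns out to be too small by an amount of order $\sqrt n$.

Groemer packings of at least $n$ disks give an upper bound $g(n,k)$, defined in \eqref{g} as a minimum over a few integer parameters. We prove the following.
\begin{itemize}
\item For $k=4,5$ and all large $n$, we have $A(n,k)\ge g(n,k)-\exp(-n^c)$ (Theorem \ref{main}).
\item Removing up to $m^{1-a}$ disks from $T_m$ disks, with $a>0$ fixed, reduces the area of the smallest triangle of any shape by at most $\exp(-m^c)$ (Theorem \ref{tri}).
\item For $k\ge6$ and $n\ge3$, we have $A(n,k)=g(n,k)$, and every optimal packing is a Groemer packing (Theorem \ref{six}).
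\item For $k=4$ and almost all $n$, and for $k=3,5$ and infinitely many $n$, we have $A(n,k)<g(n,k)$, and no optimal packing is part of a hexagonal packing (Theorem \ref{neg}).
\end{itemize}

The first of these is the main result, and there are two obstacles to it. A gap between two rows of the hexagonal packing, however narrow, can be turned into room for an extra disk if it is long enough \cite{kkk}. Also, the best Groemer packing may have many more than $n$ places, and two empty places already allow every disk to come loose. We handle both through intermediate results of independent interest: an exact formula for the deficit in Oler's inequality (Proposition \ref{id}) and a rigidity theorem (Proposition \ref{rig}). The last section lists what remains open.

\section{Preliminaries}
We write $\|K\|$ for area, $p(K)$ for perimeter, $B(y,r)$ for a disk and $t^+=\max(t,0)$. Put $h=\sqrt3/2$ and $\kappa=1-h$. A set $X$ is \emph{separated} if its mutual distances are at least $2$. It is \emph{saturated} in $Q$ if it is a maximal separated subset of $Q$. A \emph{lattice} is any congruent copy of the hexagonal lattice with minimal distance $2$. A \emph{row} is a line through two neighbouring lattice points. Rigid motions preserve orientation.

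Every side of an optimal $k$-gon $P$ touches a disk. Moving all sides inwards by $1$ gives the \emph{inner polygon} $Q$, which contains the set $X$ of centres and may have sides of length zero. Let $\beta_i$ be the exterior angles of $P$, and put
\[
\tau=\sum_i\tan\frac{\beta_i}2,\qquad \sigma=\sigma(X,Q)=\|Q\|+h\,p(Q)-\sqrt{12}\,(\#X-1).
\]
Then
\begin{equation}\label{area}
\|P\|=\|Q\|+p(Q)+\tau=\sqrt{12}\,(n-1)+\sigma+\kappa\,p(Q)+\tau .
\end{equation}
Conversely, moving the sides of a convex polygon $Q$ outwards by $1$ gives its \emph{outer polygon}, whose area we denote by $F(Q)$.

A \emph{Groemer polygon} $G$ is a convex polygon which is a union of triangles of side $2$ of a lattice. Its lattice points are its \emph{sites}. There are $N(G)$ of them, and $b(G)=p(G)/2$ lie on the boundary. The sites are the centres of a Groemer packing, and they have $\sigma=0$ by Euler's formula. If $G$ has $s\le k$ sides and exterior angles $\Theta_j\in\{\pi/3,2\pi/3\}$, put
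\[
t_k(G)=\min\Big\{\sum_{j=1}^s m_j\tan\frac{\Theta_j}{2m_j}\ :\ m_j\in\mathbb Z_{\ge1},\ \sum_jm_j=k\Big\}.
\]
Dividing each $\Theta_j$ into $m_j$ equal parts gives a $k$-gon around the packing. Hence $A(n,k)\le g(n,k)$, where
\begin{equation}\label{g}
\begin{split}
F_k(G)&=\sqrt{12}\,(N(G)-1)+(2-\sqrt3)\,b(G)+t_k(G),\\
g(n,k)&=\min\{F_k(G):\ N(G)\ge n,\ G\text{ has at most }k\text{ sides}\}.
\end{split}
\end{equation}

Put $\lambda_s=(12-s)/\sqrt3$ and $b_0(n)=\sqrt{12n-3}-3$. We use the following known results.

\begin{theorem}[Oler \cite{oler1}]
If $X$ is a separated subset of a compact convex set $Q$, then $\sigma(X,Q)\ge0$.
\end{theorem}

\begin{theorem}\label{mink}
{\rm(a)} (Minkowski; see \cite{schneider}.) Let a convex polygon $K$ have side lengths $\ell_i$, and let $h_i$ be the values of the support function of a convex body $K'$ at the corresponding outer normals. Then $\sum\ell_ih_i\ge2\sqrt{\|K\|\|K'\|}$, with equality only for homothetic bodies. In particular, an $s$-gon with angles in $\{\pi/3,2\pi/3\}$ satisfies $p(K)^2\ge4\lambda_s\|K\|$, with equality only if it has an incircle.

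{\rm(b)} For $k=4,5$, a convex polygon with at most $k$ sides containing a regular hexagon of inradius $1$ has area at least $\lambda_k$.
\end{theorem}
For $k=5$, part (b) is in \cite[Section 2]{hikp}. The case $k=4$ follows because the least area is a convex function of $k$ \cite{dowker}.

\begin{theorem}\label{arith}
{\rm(a)} (See \cite{br}.) For $3\le n\le120$ there is a Groemer polygon with $N(G)=n$ and $b(G)=\lceil b_0(n)\rceil$.

{\rm(b)} (See \cite{dickson}.) The form $x^2+3y^2+3z^2$ represents every positive integer not of the form $9^i(3j+2)$.
\end{theorem}

We also need four elementary facts.
\begin{itemize}
\item[(E1)] A family of disks of bounded radii has a disjoint subfamily whose fivefold enlargements cover the whole family (Vitali).
\item[(E2)] Choose two points independently and uniformly from a set of area at least $cr^2$ in a disk of radius $r$, or from at least $cr^2$ lattice points in that disk. Their segment meets a given disk of radius $s\ge1$ with probability $O(s/r)$.
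\item[(E3)] Let $z,z_1,z_2,z_3$ lie in a disk of radius $r$, with $\|z_1z_2z_3\|\ge cr^2$. Suppose $f$ moves these points by at most a small multiple of $r$ and changes their mutual distances by at most $\delta$. Then $f=\phi+O(\delta)$ at all four points, for a rigid motion $\phi$ depending only on the $z_i$ and $f(z_i)$. (Match the triangles, then subtract the equations for the squared distances to $z$.)
\item[(E4)] Let $u$ be a piecewise linear map from an interval to the plane with $|u|,|u'|\le\eps$, and let $u'$ have total variation at most $s$. Then, for every unit vector $e$,
\[
\int|u'|^2\le\eps s+2\eps^2,\qquad 0\le|e+u'|-1-e\cdot u'\le\tfrac12|u'|^2 .
\]
The first inequality is an integration by parts.
\end{itemize}

Finally, let $X$ consist of $n\ge2$ points at distance less than $h$ from a compact convex set $Q$. Divide $D=Q+B(0,h)$ into the Voronoi cells of $X$. If the diagram is not generic, give it the combinatorial type of a sequence of generic perturbations; all formulas below pass to the limit. By Euler's formula the diagram has $2(n-1)$ \emph{nodes}. An inner node is the circumcentre of a Delaunay triangle $T$. An outer node $z\in\partial D$ lies between the cells of two points $x_1,x_2$, and we put $e_z=x_1x_2$. Let $b$ be the number of outer nodes. Joining points with adjacent cells gives a connected plane graph $\Gamma$ with $3n-3-b$ edges. Its bounded faces are the triangles $T$, and its outer boundary walk consists of the edges $e_z$.

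Let $c_T$ be the sum of the cotangents of the angles of $T$. At an outer node, let $\varphi_z\pm\psi_z$ be the angles that $zx_1$ and $zx_2$ make with the backward and forward tangent of $\partial D$, respectively. Thus $|\psi_z|<\varphi_z<\pi/2$, and $|\psi_z|$ is the angle between $e_z$ and the tangent. Put
\[
c_z=\tan\varphi_z+\tfrac38\big(\cot(\varphi_z+\psi_z)+\cot(\varphi_z-\psi_z)\big).
\]
Each edge $e$ of $\Gamma$ belongs to two nodes. They give it two angles $\alpha_e,\alpha_e'$: the angle opposite $e$ for a triangle, and $\pi/2-\varphi_z$ for an outer node. Put $s_e=|e|/2$, $\xi_e=|e|-2$ and $\xi_T=\sum_{e\subset T}\xi_e$. For $y\in\partial D$ in the cell of $x$, let $U$ and $V$ be the outer normal and forward tangential components of $y-x$. Let $\ell$ be arc length and $\theta$ the tangent angle on $\partial D$.

\section{The main results}
We begin with the intermediate results.

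\begin{proposition}\label{id}
We have $c_T\ge\sqrt3$, $c_z\ge\sqrt3\sec\psi_z$, and
\begin{equation}\label{identity}
\begin{split}
\sigma={}&\sum_T(c_T-\sqrt3)+\sum_z(c_z-\sqrt3)+\sum_e(s_e^2-1)(\cot\alpha_e+\cot\alpha_e')\\
&+\frac12\int_{\partial D}\Big(U-\frac{h^2}U\Big)d\ell+\frac{h^2}2\int_{\partial D}\frac{V^2}{U^2}\,d\theta .
\end{split}
\end{equation}
If $X\subset Q$ is separated, then all terms are nonnegative and
\begin{equation}\label{aux}
\tfrac12(c_T+\|T\|)-\sqrt3\ge\xi_T/\sqrt{12},\qquad p(Q)\ge\sum_z|e_z|\cos\psi_z .
\end{equation}
In that case, with $S=\sum_e\xi_e$ and $\Psi=\sum_z\psi_z^2$, we also have
\begin{equation}\label{master}
\sigma+\kappa\,p(Q)\ge(2-\sqrt3)\,b+S/\sqrt3+(\sqrt3-1)\Psi .
\end{equation}
\end{proposition}
\begin{proof}
The bound $c_T\ge\sqrt3$ is Weitzenb\"ock's inequality. The bound for $c_z$ follows by the AM--GM inequality from
\[
\cot(\varphi+\psi)+\cot(\varphi-\psi)=\frac{\sin2\varphi}{\sin^2\varphi-\sin^2\psi}\ge\frac{2\cot\varphi}{\cos^2\psi}.
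\]
The Voronoi edge dual to $e$ has length $s_e(\cot\alpha_e+\cot\alpha_e')\ge0$. Cutting each cell into cones with apex at its point of $X$ gives
\[
\|Q\|+h\,p(Q)+\pi h^2=\|D\|=\sum_es_e^2(\cot\alpha_e+\cot\alpha_e')+\frac12\int U\,d\ell .
\]
Between outer nodes we have $dU=V\,d\theta$ and $dV=d\ell-U\,d\theta$. Hence
\[
d\ell/U=d(V/U)+(1+V^2/U^2)\,d\theta .
\]
Multiply by $h^2/2$ and integrate. The endpoint terms at $z$ add up to $c_z-\tan\varphi_z$. As there are $2(n-1)$ nodes, this proves \eqref{identity}.

Now let $X\subset Q$ be separated, so that $s_e\ge1$ and $U\ge h$. Since $c_T\|T\|=\sum_{e\subset T}s_e^2\ge(6+\xi_T)^2/12$, the first part of \eqref{aux} holds. For the second, integrate $dV$:
\[
\sum_z|e_z|\cos\psi_z=p(D)-\int U\,d\theta\le p(Q).
\]

For \eqref{master}, drop the integrals and half of the edge sum in \eqref{identity}, and distribute the other half among the nodes. A triangle then carries $\frac12(c_T+\|T\|)-\sqrt3$. An outer node, with $s=s_{e_z}$, carries at least
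\[
\sqrt{3(1+s^2)/2}\,\sec\psi_z-\sqrt3\ \ge\ h(1+s)\sec\psi_z-\sqrt3 .
\]
After adding its share $2\kappa s\cos\psi_z$ of $\kappa p(Q)$, this is at least $2\kappa+(\sqrt3-1)\psi_z^2+\xi_{e_z}/\sqrt{12}$. Every edge belongs to two nodes, and \eqref{master} follows.
\end{proof}

The next four propositions share one setting. Fix $0<a<1$ and a convex $k$-gon $Q_0$, $k\le5$, with angles in $\{\pi/3,2\pi/3\}$. Consider a sequence of numbers $L\to\infty$, convex $k$-gons $Q$ and separated sets $X\subset Q$ with
\begin{equation}\label{setting}
Q/L\to Q_0,\qquad\sigma(X,Q)\le L^{1-a}.
\end{equation}
All statements are meant for large $L$. The positive constants $C,c$ depend only on $Q_0$ and $a$, and may change from line to line. Let $d_i(x)$ be the distance from $x\in X$ to its $i$th nearest neighbour. The \emph{defect} of $x$ is
\[
m(x)=\min\{1,\ (d_6(x)-2)^+,\ (d_4(x)-2)^++\dist(x,\partial Q)\}.
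\]
We need to bound the defects even when small overlaps are allowed.

\begin{proposition}\label{def}
Let $Q'$ be convex $k$-gons with $Q'/L\to Q_0$, and let $0\le\eps\le1/100$. Suppose the points of $X'$ lie within $\eps$ of $Q'$, have mutual distances at least $2-\eps$, and come within $3$ of every point of $Q'$. Suppose at most $j$ of them lie outside $Q'$ or closer than $2$ to another. Then $\sigma'=\sigma(X',Q')$ and the defects $m'$ of $(X',Q')$ satisfy
\[
\sigma'\ge-Cj\eps,\qquad\sum_{x\in X'}m'(x)\le C\big((\sigma')^++j\eps+1\big).
\]
\end{proposition}
\begin{proof}
Split the integrals in \eqref{identity} according to cells. The cells have bounded diameter, so the negative terms total at least $-Cj\eps$. This gives the first claim. It also shows that the absolute values of all terms add up to at most $\sigma'+Cj\eps$.

Ignore the $O(1)$ points near the vertices of $Q'$. For any other $x$, let $t$ be the sum of the absolute values of the terms belonging to the nodes, edges and boundary arc of its cell. It suffices to show $m'(x)\le Ct$ for small $t$. In that case the triangles at $x$ are nearly equilateral, and outer nodes have $\tan\varphi\approx h$ and $\psi\approx0$. All the cotangents involved are bounded below by a positive constant, so $\xi_e\le Ct$ for the edges at $x$.

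If the cell has no boundary arc, there are six such edges. Otherwise its arc is a segment of length at least $1$, which gives $\dist(x,\partial Q')=|U-h|\le Ct$. The triangles at $x$ then fill an angle close to $\pi$, so there are four edges.
\end{proof}

Assume for now that $X$ is saturated. Let $\mu$ be the measure with mass $m(x)$ at each $x\in X$ and an additional unit mass at each vertex of $Q$. By Proposition \ref{def}, $\mu(Q)\le CL^{1-a}$.

Put $R=1000$, and suppose that $z\in Q$ and that $t=\mu(B(z,R))$ is small. Two points of $X$ at distance at most $2+t$ from a third subtend an angle at least $\pi/3-Ct$ there. So the neighbours of each $x\in X\cap B(z,100)$ form, up to $Ct$, either a regular hexagon or half of one with its diameter on a side of $Q$. Starting from a point of $X$ within $2$ of $z$, these figures fit together to a \emph{local lattice} $\Lambda_z$. In $B(z,20)$, up to errors $Ct$, the set $X$ coincides with the points of $\Lambda_z$ within distance $1$ of $Q$, and $\partial Q$, if present, coincides with a row.

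To compare lattices we use the metrics
\[
\rho_{y,r}(\Lambda,\Lambda')=\min\Big\{\max_{z\in B(y,r)}|\phi(z)-z|:\ \phi\text{ a rigid motion},\ \phi\Lambda=\Lambda'\Big\},\qquad r\ge1.
\]
For small $\eps$ we have the implication
\begin{equation}\label{moire}
\rho_{z,1}\le\eps\text{ on a subset of $B(y,r)$ of area }cr^2\quad\Longrightarrow\quad\rho_{y,r}\le C\eps .
\end{equation}
Indeed, let $\phi$ attain $\rho_{z,1}$ at one point of the subset. Its rotation angle $\omega$ is $O(\eps)$. At every other point of the subset, $\phi(z)-z$ is within $\eps$ of a period of $\Lambda'$. Comparing areas under the map $z\mapsto\phi(z)-z$ gives $cr^2\omega^2\le C\eps^2(1+r^2\omega^2)$. Hence $r|\omega|\le C\eps$.

For $y\in Q$ and $R/2\le r\le2\diam Q$, the convex set
\[
W(y,r)=\{z\in Q\cap B(y,r):\dist(z,\partial Q)\ge1\}
\]
has area at least $c_1r^2$, for a constant $c_1>0$. We say that $\Lambda$ \emph{fits $(y,r)$ with error $\eps$} if $\Lambda_z$ exists and $\rho_{z,1}(\Lambda_z,\Lambda)\le\eps$ for all $z\in W(y,r)$ outside a set of area $c_1r^2/16$.

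\begin{proposition}\label{fit}
There are constants $C_0,c_0>0$ with the following property. If $y\in Q$, $R\le r\le2\diam Q$, $\delta\le c_0r^{-a/4}$ and $\mu(B(y,4r))\le\delta r$, then some lattice $\Lambda_{y,r}$ fits $(y,r)$ with error $C_0\delta$.
\end{proposition}
\begin{proof}
For $r\le2R$ the lattice $\Lambda_y$ will do, for all $\delta$ below an absolute constant. We use induction on $r$, and first record a consequence of the statement.

Call $z$ \emph{$\delta$-regular up to $r$} if $\mu(B(z,s))\le\delta s$ for $R\le s\le4r$. Suppose the statement is available, with $4\delta$, at all radii up to $r$. Let $z,z'$ be $\delta$-regular up to $r$, with $|z-z'|\le r/2$. Apply \eqref{moire} in $W(z,r/2)$, and at the successive radii $r,r/2,\dots$ about $z$. This gives
\begin{equation}\label{chain}
\rho_{z,r}(\Lambda_{z,r},\Lambda_{z',r})\le CC_0\delta,\qquad\rho_{z,1}(\Lambda_z,\Lambda_{z,r})\le CC_0\delta\log r .
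\end{equation}

Now let $r>2R$. We choose constants in the order $K,M,C_0,c_0$, and put $r'=\max(R,r/M)$. Call a segment in $W=W(y,r)$ \emph{clean} if all its points are $K\delta$-regular up to $r'$ and its $R$-neighbourhood has $\mu$-mass at most $K\delta$. By (E1), the irregular points of $W$ are covered by disks of total radius at most $5r/K$. By (E2) and Markov's inequality, a random segment is clean with probability at least $1-C/K$. Hence, for large $K$, there is a triangle $z_1z_2z_3\subset W$ of area at least $cr^2$ with clean sides, such that all three segments $zz_i$ are clean for $z\in W$ outside a set of area $c_1r^2/16$.

Take $M$ with $M^{a/4}\ge4K$. For small $c_0$, we may use \eqref{chain} with $K\delta$ and $r'$. Put $\Lambda=\Lambda_{z_1,r'}$ and move along the chosen segments in steps of length $r'/2$. At all their points we get
\[
\rho_{z,1}(\Lambda_z,\Lambda)\le\eps:=CC_0KM^2\delta\log r .
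\]
We take $c_0$ so small that $\eps^2\le\delta$.

These segments are covered by nearly equilateral triangles with vertices in $X$. Let $f$ be affine on each such triangle and send its vertices to the nearest points of $\Lambda$. Then $f$ and $Df$ are within $C\eps$ of the identity. On each triangle, the distance of $Df$ from the rotations is at most $C$ times the sum of the defects of its vertices. Two adjacent values of $Df$ agree on the common edge, so their difference obeys the same kind of bound. Along a clean segment, therefore, both the change in length and the total variation of $Df$ are at most $CK\delta$. By (E4), $f$ changes the distance between the endpoints by at most $CK\delta$.

By (E3), there is a rigid motion $\phi$ with $f(z)=\phi(z)+O(K\delta)$ at the $z_i$ and at every nonexceptional $z$. One segment $zz_i$ has length at least $cr$, and $Df$ varies by $O(K\delta)$ along it. So $Df(z)=D\phi+O(K\delta)$ as well. Thus $\phi^{-1}\Lambda$ fits $(y,r)$ with error $CK\delta$. This constant does not involve $C_0$, so we may take $C_0\ge CK$.
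\end{proof}
\noindent{\em Remarks}: Testing on random segments which avoid the defects is a method familiar from Korn inequalities for functions with a small jump set; see \cite{ccf}.

The next step uses that distances between disks can only exceed $2$. Put $\gamma=a/20$ and let $G$ be a Groemer $k$-gon. Let $H$ be a finite family of disks of radii at least $1$. We write $H$ also for their union, and $r(H)$ for the sum of their radii. An \emph{$\eps$-matching off $H$} consists of the following.
\begin{itemize}
\item The vertices of $G$ lie in $H$ and within $\eps$ of the corresponding vertices of $Q$.
\item Each site $x\notin H$ is assigned a point $x+u(x)\in X$ with $|u(x)|\le\eps$.
\item The \emph{strains} $|x+u(x)-x'-u(x')|-2\ge0$ of the lattice edges $xx'$ with both ends off $H$ add up to at most $\eps L^{1-3\gamma}$.
\end{itemize}

\begin{proposition}\label{step}
Suppose there is an $\eps$-matching off $H$, where $0<\eps\le L^{-8\gamma}$ and $r(H)\le L^{1-2\gamma}$. Put $\Delta=\|Q\|-\|G\|$ and $q=\eps^2+\Delta^+/L$. Then there is a family $H'$ covering $H$ with
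\[
r(H')\le C\big(r(H)+\eps^{-1}\cdot\text{total strain of the edges with midpoint in }H'\big)
\]
for which the following holds after a rigid motion of $(X,Q)$ by $O(\eps)$. Corresponding vertices of $G$ and $Q$ are within $Cq$. Off $H'$, we have $|u|\le CL^\gamma q$ and the total strain is at most $CLq$.
\end{proposition}
\begin{proof}
Fix an integer $M\ge2^{1/\gamma}$, and then small constants $\vartheta$ and $c_2$. Define a measure $\nu$ by placing the radius of each disk of $H$ at its centre, and $\eps^{-1}$ times the strain of each edge at its midpoint. Apply (E1) to the disks $B(y,r)$ with $r\ge1$ and $\nu(B(y,r))>\vartheta r$. We obtain a cover $H'$ with $r(H')\le5\nu(H')/\vartheta\le CL^{1-2\gamma}$. It contains the $100$-neighbourhood of $H$, and
\begin{equation}\label{thin}
\nu(B(x,r))\le\vartheta r\qquad(x\notin H',\ r\ge1).
\end{equation}
Let $S'$ be the total strain off $H'$, and put $q'=q+S'/L$. We prove the estimates with $q'$ in place of $q$, and then show that $q'\le Cq$.

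Extend $u$ affinely over the lattice triangles with vertices off $H$. The \emph{nearby strain} of a path is the total strain within distance $10$ of it. As in the last proof, along a segment it bounds the change in length and the variation of $Du$, up to a constant factor.

(a) \emph{Most sites.} By (E2), a segment between two random sites stays $10$ away from $H'$ and has nearby strain at most $KS'/L$, with probability at least $1-C/K-o(1)$. Take $K$ large and use (E4) and (E3) as before. After a rigid motion by $O(\eps)$, we have $|u|\le Cq'$ at all but $c_2L^2$ sites. Call these sites \emph{typical}.

(b) \emph{The sides.} On a side of $G$ with outer normal $\mathbf n$, let $w$ be the signed distance in direction $\mathbf n$ to the line of the corresponding side of $Q$. This function is affine on each side, and
\begin{equation}\label{wall}
\int_{\partial G}w=\Delta+O(\eps^2),\qquad u\cdot\mathbf n\le w+C\eps^2\ \text{ at boundary sites off }H .
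\end{equation}
Call a row \emph{good} if, within $G$, it stays $10$ away from $H'$, has nearby strain at most $KS'/L$, and contains a typical site. If $e$ is its direction, then $|u\cdot e|\le Cq'$ all along it, by (E4).

The rows crossing the second or fourth fifth of a side have length at least $cL$ in $G$. For large $K$ and small $c_2$, nine tenths of those crossing each such fifth are good. So each of these fifths contains a site on two good rows. There $|u|\le Cq'$, and hence $w+Cq'\ge0$. An affine function which is nonnegative at two such points is bounded in absolute value by six times its mean over the side. Summing over the sides and using \eqref{wall}, we obtain $|w|\le Cq'$ everywhere.

(c) \emph{All sites off $H'$.} A \emph{ray} walks from site to site along a row, and is reflected in a side of $G$ whenever its next step would leave $G$. It is stopped at a vertex of $G$. For a small $c_3>0$ depending only on $Q_0$, a ray of at most $c_3L$ steps has at most four straight pieces. Call a ray \emph{light} if it stays $10$ away from $H$ and has nearby strain at most $\eps$.

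Let $e$ denote the current unit direction of a ray. Along a light ray of at most $c_3L$ steps, $u\cdot e$ never falls more than $Cq'$ below its initial value. Indeed, on a straight piece it falls by at most $C\eps^2$, by (E4) and because strains are nonnegative. At a reflection it falls by $\sqrt3\,u\cdot\mathbf n\le Cq'$.

Let $x\notin H'$ be a site, and let $M^J\le c_3L<M^{J+1}$. Choose a lattice direction with $u(x)\cdot e\ge|u(x)|/2$. By \eqref{thin}, the ray of $M$ steps from $x$ in this direction is light if $\vartheta$ is small.

Suppose we have a light ray of $r=M^j$ steps in $B(x,3r)$, with $j<J$, on which $u\cdot e\ge t$. One of its straight pieces has at least $r/5$ interior sites. Its direction satisfies $e=e^++e^-$, where $e^\pm$ are the rotations of $e$ by $\pm\pi/3$. So at each of these sites $u\cdot e^\pm\ge t/2$ for one sign. Start a ray of $Mr$ steps there in that direction.

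Any site lies on boundedly many of the new rays. This is because rays can be traced backwards, and a straight piece transversal to the old one meets it at most once. Consequently only $O(s)$ of the new rays come within $10$ of a disk of radius $s\ge1$: such a ray starts in the enlarged disk or visits one of the $O(s)$ sites near its boundary. By \eqref{thin}, the disks of $H$ concerned have their centres in $B(x,4Mr)$. Counting the strain as well, the number of new rays which are not light is at most
\[
C\nu(B(x,4Mr))\le4C\vartheta Mr\le r/10 .
\]
Here $C$ is absolute and $\vartheta$ is chosen accordingly. At least $r/10$ light rays remain, and $u\cdot e\ge t/2-Cq'$ on all of them. We continue with any one of them.

The light rays of the last generation cover at least $cM^{2J-1}$ sites, with $c$ absolute. For small $c_2$ this exceeds $c_2L^2$, so one of these sites is typical. Hence $|u(x)|\le C2^Jq'\le CL^\gamma q'$.

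(d) \emph{The strain.} The sites off $H'$ form $O(L)$ maximal runs along rows. By (E4), $S'$ is at most $CL\eps^2$ plus the sum of $u\cdot e$ over the ends of the runs, with $e$ pointing out of the run. There are $O(r(H'))$ ends next to $H'$, and by (c) they contribute $O(L^{1-\gamma}q')$. The other ends come in pairs at the boundary sites off $H'$, and each pair contributes $\sqrt3\,u\cdot\mathbf n$. By \eqref{wall} and (b), these add up to at most $C(\Delta^++L\eps^2+r(H')q')$. Thus $S'\le CLq+CL^{1-\gamma}q'$, which gives $q'\le Cq$.
\end{proof}

\begin{proposition}[Rigidity]\label{rig}
Assume \eqref{setting}, with $X$ not necessarily saturated. There is a Groemer $k$-gon $G$, with vertices within $o(1)$ of those of $Q$, such that:
\begin{itemize}
\item[(a)] $N(G)\ge\#X$;
\item[(b)] if $F(Q)\le F(G)$, then after a rigid motion the vertices of $Q$ are within $\exp(-L^c)$ of those of $G$;
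\item[(c)] if $X$ is a subset of a lattice, then $F(Q)\ge F(G)$.
\end{itemize}
\end{proposition}
\begin{proof}
Saturate $X$. By Oler's inequality this adds at most $L^{1-a}$ points. Put $\eta=L^{-10\gamma}$ and $\eta_1=L^{-15\gamma}$, and let ``regular'' mean regular up to $2\diam Q$. Since $\mu(Q)\le CL^{1-20\gamma}$, the points which are not $\eta_1$-regular are covered by disks of total radius $o(L)$. By Proposition \ref{fit} and \eqref{chain}, there is one lattice $\Lambda$ with
\[
\rho_{z,1}(\Lambda_z,\Lambda)\le C\delta\log L\quad\text{at every $\delta$-regular }z\in Q,\qquad\delta\in\{\eta,\eta_1\}.
\]

Put $\eps_1=C\eta_1\log L$. Each side of $Q$ is nearly parallel to one family of rows of $\Lambda$. Its height above a fixed row of the family is an affine function, which lies within $\eps_1$ of $\sqrt3\,\mathbb Z$ on a proportion $1-o(1)$ of the side. So the whole side is within $C\eps_1$ of a single row. These $k$ rows bound a Groemer polygon $G$, and $|\Delta|\le CL\eps_1$.

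Apply (E1) to the disks which witness the failure of $\eta$-regularity, and let $H$ consist of the sixfold enlargements of the disjoint subfamily. Then
\[
r(H)\le6\mu(H)/\eta\le CL^{1-10\gamma}.
\]
The local lattices give an $\eps$-matching off $H$ with $\eps=C\eta\log L$, because the strain of an edge is at most the defect of either endpoint. Every point of $X$ farther than $1$ from $H$ is matched.

(a) Apply Proposition \ref{step} once. Here $q\le C\eps_1$. So $|u|\le\eps':=L^{-13\gamma}=o(\eta)$ off $H'$, and the vertices of $Q$ are within $\eps'$ of those of $G$. Let $\mu_0$ be the $\mu$-mass of the $3$-neighbourhood of $H'$. The bounds for $r(H)$ and $r(H')$ give $r(H')\le C\mu_0/\eta$.

Form $X'$ from $X$ by replacing $x+u(x)$ with $x$ for every site $x$ farther than $20$ from $H'$. Overlaps arise only at distance about $20$ from $H'$. Points outside $G$ are near both $\partial G$ and $H'$. So Proposition \ref{def} applies to $(X',G)$ with $\eps'$ and $j\le Cr(H')$, and
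\[
\sigma'=\sqrt{12}\,(N(G)-\#X).
\]
The defects counted in $\mu_0$ are unchanged, except that $O(r(H'))$ of them near $\partial G$ change by $O(\eps')$.

Suppose $N(G)<\#X$. The second inequality of Proposition \ref{def} gives
\[
\mu_0\le C(1+\eps'r(H'))\le C+o(1)\mu_0 .
\]
Hence $\mu_0\le C$ and $\eps'r(H')=o(1)$. The first inequality now gives $\sigma'\ge-o(1)$, whereas $\sigma'\le-\sqrt{12}$. This proves (a).

(b) Suppose $F(Q)\le F(G)$. In any application of Proposition \ref{step}, the perimeters and angles of $Q$ and $G$ differ by $O(q)$. So $\Delta\le Cq=C(\eps^2+\Delta^+/L)$, and therefore $q\le C\eps^2$. Since $CL^{3\gamma}\eps^2\le\eps^{3/2}$, the proposition turns an $\eps$-matching off $H$ into an $\eps^{3/2}$-matching off $H'$, with $r(H')\le C(r(H)+L^{1-3\gamma})$. The hypothesis $r(H)\le L^{1-2\gamma}$ survives $j=\lfloor c\log L\rfloor$ repetitions. At the end we have $\eps\le\exp(-(3/2)^j)$, which proves (b).

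(c) Let the original set $X$ lie in a lattice $\Lambda^*$. At the $\eta_1$-regular points far from the added points, both $\Lambda$ and $\Lambda^*$ are within $C\eps_1$ of $\Lambda_z$. By \eqref{moire}, we may move $G$ by $o(1)$ so that its sites lie in $\Lambda^*$. Then all but $o(L)$ of its boundary sites belong to $X\subset Q$, and $w\ge0$ at these sites. As in part (b) of the last proof, $\int_{\partial G}w\ge cL\max|w|$. Hence
\[
F(Q)-F(G)=\int_{\partial G}w+O(\max|w|)\ge0 .\qedhere
\]
\end{proof}

We next show that optimal quadrilaterals and pentagons satisfy \eqref{setting}.

\begin{proposition}\label{shape}
Let $k\in\{4,5\}$, and let $(X,Q)$ come from an optimal $k$-gon for $n$ disks. Then $\sigma(X,Q)=O(n^{1/4})$. Up to translation the polygons $Q/\sqrt n$ are bounded. Every limit of them is a $k$-gon of area $\sqrt{12}$ which has an incircle and angles in $\{\pi/3,2\pi/3\}$.
\end{proposition}
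\begin{proof}
For $k=4$, take a lattice parallelogram with $(i+j)\times(i-j)$ sites. For $k=5$, take one with $(2i+j)\times(2i-j)$ sites and remove $T_i$ sites from an acute corner. Choose the least $i$, and then the largest $j$, for which at least $n$ sites remain. Then $j$ and the number of spare sites are $O(n^{1/4})$, and
\begin{equation}\label{upper}
g(n,k)\le\sqrt{12}\,n+2\kappa\big(\lambda_k\sqrt{12}\,n\big)^{1/2}+O(n^{1/4}).
\end{equation}
Write $p=p(Q)$. By \eqref{area} we have $p=O(\sqrt n)$, $\|Q\|=\sqrt{12}\,n+O(\sqrt n)$, and
\begin{equation}\label{budget}
\sigma+\kappa p\le2\kappa\sqrt{\lambda_k\|Q\|}+O(n^{1/4}).
\end{equation}

Let $d$ be the $\pi/3$-periodic function with $d(t)=\cos t+\sin t/\sqrt3-1$ on $[0,\pi/3]$. Thus $1+d$ is the support function of a regular hexagon of inradius $1$, and $0\le d<0.155$. Let $Q$ have vertices $v_i$ and sides $v_iv_{i+1}$ of lengths $\ell_i$ and directions $\theta_i$. Put
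\[
I=\frac1p\sum_{i,j}\ell_i\ell_j\,d(\theta_i-\theta_j).
\]

\noindent{\bf Claim:} $I\le4\sqrt3\,\sigma+O(1)$.

Adding points lowers $\sigma$, so for the claim we may assume $X$ saturated. The cells then have radius at most $2+h<3$. We omit the $O(1)$ outer nodes on the circular parts of $\partial D$. Let $\theta_e$ be the direction of $e$, and let $\theta_T$ be that of a longest side of $T$. Put
\[
Y=\sum_T\sum_{e\subset T}|e|\,d(\theta_e-\theta_T)+\sum_z|e_z|\,d(\psi_z).
\]

(a) \emph{We have $\sigma\ge\frac{\sqrt3}4Y-O(1)$.} Let $T$ have sides $a_1\le a_2\le a_3$, opposite angles $\alpha_i$, and height $y$ over $a_3$. Put $l=a_1+a_2$. If $\alpha_2\le\pi/3$, the contribution of $T$ to $Y$ is
\[
a_3+2y/\sqrt3-l\le(2a_3-l)/3,
\]
because $12y^2\le3(l^2-a_3^2)\le(2l-a_3)^2$. Otherwise it is $2a_2\cos(\pi/3-\alpha_1)-l\le a_2-a_1$. In both cases it is at most $\frac23\xi_T$.

Up to $O(1)$, the difference $\|Q\|-\sum\|T\|$ is the sum of the areas of the trapezoids between the edges $e_z$ and their sides of $Q$. With $s=s_{e_z}$ and $\psi=|\psi_z|$, such a trapezoid has area at least $2s^2\sin\psi\cos\psi$. By the definition of $\sigma$ and \eqref{aux},
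\[
\sigma\ge\sum_T(\|T\|-\sqrt3)+\sum_z\big(2s^2\sin\psi\cos\psi+\sqrt3\,s\cos\psi-\sqrt3\big)-O(1).
\]
Average this with \eqref{identity}. A triangle then carries at least $\xi_T/\sqrt{12}=\frac{\sqrt3}4\cdot\frac23\xi_T$. An outer node carries at least
\[
s^2\sin\psi\cos\psi+h(\cos\psi+\sec\psi-2)\ge hs\,d(\psi).
\]
For $\psi\le\pi/3$ the first term suffices, as $d(\psi)\le\sin\psi/\sqrt3$. For $\psi>\pi/3$ the second suffices, as $s\,d(\psi)<1/2$. This proves (a).

(b) \emph{A segment joining two vertices of $Q$ and cutting off boundary length $x$ has length $l\ge\frac23x(p-x)/p$.} This is clear for sides. Scale so that $p=1$, put $y=1-x$, and suppose that a diagonal has $l<\frac23xy$. If it cuts $Q$ into two triangles, then $\|Q\|\le l/4<1/24$. Otherwise $k=5$ and it cuts $Q$ into a triangle, say on the side of $x$, and a quadrilateral. By Brahmagupta's bound and the AM--GM inequality, the latter has area at most
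\[
\tfrac14\sqrt{(y-l)(l+y/3)^3}\le y^2/18+ly/6 .
\]
So $\|Q\|\le y^2/18+ly/6+lx/4<(1-x^3)/18$. Both cases contradict \eqref{budget}, which gives $\|Q\|\ge\sqrt3/32-o(1)$ for $k=4$ and $\|Q\|\ge\sqrt3/28-o(1)$ for $k=5$.

(c) \emph{We have $I\le3Y+O(1)$.} On the circle $\mathbb R/\frac\pi3\mathbb Z$, the quantity $d(\theta-\theta')$ is an increasing concave function of the distance $t$ between $\theta$ and $\theta'$. It is therefore a mixture of the functions $\min(t,t_0)$ with $t_0\le\pi/6$. Each of these is a constant multiple of the average of $|\chi(\theta)-\chi(\theta')|$ over the indicators $\chi$ of arcs of length $t_0$. The mixing measure is finite. So it suffices to prove (c) with $d(\theta-\theta')$ replaced by $|\chi(\theta)-\chi(\theta')|$. Call the resulting sums $I_\chi$ and $Y_\chi$.

Let $f$ be $1$-Lipschitz. Multiply its increment along each positively oriented side $e$ of each $T$ by $\chi(\theta_e)-\chi(\theta_T)$, and sum. The terms with $\chi(\theta_T)$ cancel, and so do the interior edges. Replacing the direction of each $e_z$ by that of its side of $Q$, we obtain
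\[
\sum_i\chi(\theta_i)\big(f(v_{i+1})-f(v_i)\big)\le Y_\chi+O(1).
\]
The sides with $\chi(\theta_i)=1$ form arcs of $\partial Q$, of total length $x$, say. By Kantorovich--Rubinstein duality, the maximum of the left side over $f$ is the length of a shortest matching of their initial to their terminal vertices. Any two boundary points with different values of $\chi$ are separated by a segment of this matching. By (b), its length is thus at least $\frac23x(p-x)/p=I_\chi/3$. This proves (c), and with it the claim.

For some $j$ we have $\sum_i\ell_i(1+d(\theta_i-\theta_j))\le p+I$. Apply Theorem \ref{mink} to $Q$ and the polygon with the same normals circumscribed about the corresponding regular hexagon. This gives $p+I\ge2\sqrt{\lambda_k\|Q\|}$. By \eqref{budget} and the claim,
\[
\sigma\le\kappa I+O(n^{1/4})\le(4\sqrt3-6)\,\sigma+O(n^{1/4}).
\]
Since $4\sqrt3-6<1$, both $\sigma$ and $I$ are $O(n^{1/4})$. A limit $Q_0$ of $Q/\sqrt n$ therefore has $s\le k$ sides whose directions agree modulo $\pi/3$, and $p(Q_0)^2\le4\lambda_k\|Q_0\|$. By Theorem \ref{mink}(a), $s=k$ and $Q_0$ has an incircle.
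\end{proof}
\noindent{\em Remarks}: Bounds on the variation of a local lattice orientation also occur in the theory of sticky disks \cite{dnp}. Here the value of the constant is essential.

The last intermediate result serves for $k\ge6$. Let $b(n)$ be the least value of $b(G)$ among Groemer polygons with exactly $n\ge3$ sites.

\begin{proposition}\label{peel}
{\rm(a)} $b(n)\le\lceil b_0(n)\rceil+1$.

{\rm(b)} Suppose a plane straight-line graph on $n\ge1$ separated points has $E$ edges, and put $S=\sum_e(|e|-2)$. Then $3n-3-E+\lfloor3S/4\rfloor\ge b_0(n)$.
\end{proposition}
\begin{proof}
(a) By Theorem \ref{arith}(a) we may assume $n\ge121$. Choose $b\in\{\lceil b_0(n)\rceil,\lceil b_0(n)\rceil+1\}$ not divisible by $3$, and put $q=(b+3)^2-12n+3$. Then $b\ge36$, $0<q<4b+8$, $q\equiv1\pmod3$, and $q\equiv0$ or $3\pmod4$. By Theorem \ref{arith}(b), $q=i^2+3r^2+3t^2$. The congruences allow us to arrange that $i\equiv r$ and $t\equiv b\pmod2$, and that $i\equiv b\pmod3$. So
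\[
x=\frac{b-3t+2i}6,\qquad y=\frac{b-3t-i+3r}6,\qquad z=\frac{b-3t-i-3r}6
\]
are integers. By Cauchy--Schwarz, these and $x+t,y+t,z+t$ are at least $(b-\sqrt{7q})/6>0$. Cut corners of sides $2x,2y,2z$ from a lattice triangle of side $2(x+y+z+t)$. The resulting hexagon has $b$ boundary sites, and
\[
2N-2-b=(x+y+z+t)^2-x^2-y^2-z^2=(b^2-q)/6 .
\]
Hence $N=n$.

(b) Two edges at a vertex with $\xi_e,\xi_{e'}\le4/3$ enclose an angle
\begin{equation}\label{angle}
\alpha\ge\frac\pi3-\frac\pi8(\xi_e+\xi_{e'}).
\end{equation}
Indeed, $\cos\alpha\le(|e|^2+|e'|^2-4)/(2|e||e'|)$. For fixed $|e|+|e'|$, this bound is largest when one length is $2$ or $10/3$. If $|e|=2$, it reads $\alpha\ge\arccos(|e'|/4)$, and \eqref{angle} follows from concavity and $\arccos(5/6)>\pi/6$. If $|e|=10/3$, it gives $\cos\alpha\le5/6$, which again suffices.

We prove $f:=3n-E+\lfloor3S/4\rfloor\ge\sqrt{12n-3}$ by induction, the cases $n\le2$ being clear. Deleting an edge with $\xi_e\ge4/3$ does not increase $f$, so assume there is none. If the graph is disconnected or has a cut vertex, split it and use the concavity of $\sqrt{12n-3}$.

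Otherwise its outer boundary is a simple polygon with $j$ vertices, and $f\ge j+3$ by Euler's formula. The edges divide the interior angles of this polygon into parts of total size $(j-2)\pi$. Each of the $E'$ edges meeting the polygon is a leg of at least two parts. If $S'$ is the sum of $\xi_e$ over these edges, \eqref{angle} gives $E'\le3j-6+\lfloor3S'/4\rfloor$. If $j=n$, then $f\ge n+3$ is enough. If not, deleting the $j$ vertices gives
\[
f-6\ge\sqrt{12(n-j)-3}.
\]
Squaring and using $j\le f-3$ yields $f^2\ge12n-3$.
\end{proof}
\noindent{\em Remarks}: The induction in (b) is Harborth's \cite{harborth}, and Radin \cite{radin} adapted it to edges of variable length. The link between exceptional numbers and ternary forms is due to B\"or\"oczky and Ruzsa \cite{br}.

We can now prove our main theorem.

\begin{theorem}\label{main}
There are $c>0$ and $n_0$ such that, for $k\in\{4,5\}$ and all $n\ge n_0$,
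\[
g(n,k)-\exp(-n^c)\le A(n,k)\le g(n,k).
\]
The vertices of every optimal $k$-gon are within $\exp(-n^c)$ of those of the outer polygon of a Groemer polygon attaining $g(n,k)$. If some optimal packing has its centres in a lattice, then $A(n,k)=g(n,k)$.
\end{theorem}
\begin{proof}
By Proposition \ref{shape}, every sequence of optimal configurations with $n\to\infty$ has a subsequence satisfying \eqref{setting} with $L=\sqrt n$ and $a=1/3$. Up to congruence there are finitely many possible $Q_0$, so it suffices to argue along such a subsequence.

Let $G$ be given by Proposition \ref{rig}. By part (a),
\[
F(Q)=A(n,k)\le g(n,k)\le F(G).
\]
So part (b) applies. It gives the closeness of the vertices, and $F(G)-F(Q)\le CL\exp(-L^c)$. Part (c) gives the last assertion.

It remains to see that $G$ attains $g(n,k)$. By \eqref{upper} and Theorem \ref{mink}(a), every minimiser in \eqref{g} has exactly $k$ sides for large $n$. Thus $F(G)-g(n,k)=i+j\sqrt3$ with integers $i,j=O(n)$. Such a number is zero or has absolute value at least $c/n$. So it is zero.
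\end{proof}
\noindent{\em Remarks}: For example, for large $n$ the value $g(n,4)$ is the minimum of $\sqrt{12}(N-1)+(2-\sqrt3)b+8/\sqrt3$ over the pairs
\[
(N,b)=(ij,\ 2i+2j-4)\quad\text{and}\quad(N,b)=(ij+T_{j-1},\ 2i+3j-5)
\]
with $i,j\ge2$ and $N\ge n$. These correspond to parallelograms and trapezoids.

Let $G_m$ be the Groemer triangle with $T_m$ sites, so that $F(G_m)=\sqrt3\,(m-1+\sqrt3)^2$.

\begin{theorem}\label{tri}
For each $0<a<1$ there is $c>0$ such that, for large $m$ and $T_m-m^{1-a}\le n\le T_m$,
\[
F(G_m)-\exp(-m^c)\le A(n,3)\le F(G_m)=g(n,3).
\]
If some optimal packing has its centres in a lattice, then $A(n,3)=g(n,3)$.
\end{theorem}
\begin{proof}
Since $n>T_{m-1}$, we have $g(n,3)=F(G_m)$. By \eqref{area}, an optimal configuration satisfies $\sigma+\kappa p(Q)\le6\kappa m+O(m^{1-a})$. Hence $\|Q\|=\sqrt3\,m^2+O(m)$. The isoperimetric inequality for triangles gives $p(Q)\ge6m-O(1)$. So $\sigma=O(m^{1-a})$, and $Q/m$ tends to an equilateral triangle up to rigid motions. Now apply Proposition \ref{rig} with $L=m$ and exponent $a/2$, as in the last proof.
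\end{proof}

With six or more sides there is no error term and no need for large $n$.

\begin{theorem}\label{six}
For $k\ge6$ and $n\ge3$ we have $A(n,k)=g(n,k)$. The centres of every optimal packing are the sites of a Groemer polygon $G$ with $b(G)=b(n)$.
\end{theorem}
\begin{proof}
Every Groemer polygon satisfies $t_k(G)\le\sqrt{12}$ and $t_k(G)\le k\tan(\pi/k)+0.075$. To see this for $6\le k\le11$, use
\[
t_k(G)\le(12-k)\tan\frac\pi6+(2k-12)\tan\frac\pi{12}.
\]
For $k\ge12$, use $t_k(G)\le12\tan(\pi/12)<\pi+0.075$.

Let $P$ be optimal, let $K$ be the convex hull of $X$, and apply Proposition \ref{id} to $(X,K)$. Put $j=b(n)-b$ and $Z=S/\sqrt3+\|Q\|-\|K\|$. Compare $P$ with any Groemer polygon $G$ having $N(G)=n$ and $b(G)=b(n)$. By \eqref{area}, \eqref{master} and $\tau\ge k\tan(\pi/k)$,
\begin{equation}\label{small}
Z+(\sqrt3-1)\Psi\le(2-\sqrt3)j+t_k(G)-\tau\le(2-\sqrt3)j+0.075 .
\end{equation}
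In particular $j\ge0$. Proposition \ref{peel} gives $j\le1+\lfloor3S/4\rfloor$, and then \eqref{small} forces $S<4/3$. So $j\le1$. Moreover, $j=1$ is possible only if $n\ge121$ and $b=\lceil b_0(n)\rceil$.

(a) \emph{Angles.} By \eqref{angle}, an angle $\alpha$ of a triangle of $\Gamma$, with legs $e,e'$ and opposite side $e''$, satisfies
\[
-\frac\pi8(\xi_e+\xi_{e'})\le\alpha-\frac\pi3\le\frac\pi8(\xi_e+\xi_{e'}+2\xi_{e''}).
\]
So the deviations $|\alpha-\pi/3|$ add up to at most $\pi S/4$ at one vertex. They add up to at most $\pi S$ in all, since in each triangle the positive and negative deviations balance. An angle of the outer face, between consecutive edges $e_z$ and $e_{z'}$, equals $\pi\pm\psi_z\pm\psi_{z'}$ plus the turning of $\partial D$ from $z$ to $z'$. It is thus at least $\pi-|\psi_z|-|\psi_{z'}|$.

(b) \emph{The graph $\Gamma$ has no cut vertex.} Suppose it has one. Apply Proposition \ref{peel}(b) to the two parts. By concavity, $b\ge b_0(2)+b_0(n-1)$. This exceeds $b_0(n)+1$ for $n\ge121$, so $j=0$. Then $S\le0.13$ and $\Psi\le0.103$. A cut vertex has two outer angles, whose sum is at least $2\pi-2\sqrt\Psi>2\pi-0.65$. This leaves no room for a triangle at that vertex. Every block of $\Gamma$ contains a cut vertex, so $\Gamma$ is a tree. But then $b=2n-2>n\ge b(n)$, a contradiction.

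(c) \emph{The graph $\Gamma$ is that of a Groemer polygon.} By (b), $\Gamma$ triangulates a simple polygon. Interior vertices have degree six, since $\pi S/4<\pi/3$. A boundary vertex with four or more triangles would give $\pi S/4+\sqrt{2\Psi}\ge\pi/3$. However, by \eqref{small},
\[
\pi S/4+\sqrt{2\Psi}\le\pi S/4+\Psi+\tfrac12\le1.37\cdot0.343+\tfrac12<1 .
\]
So replacing each triangle by an equilateral one of side $2$ gives a flat disk with boundary angles at most $\pi$. This is a convex polygon, hence a Groemer polygon $G$ with $N(G)=n$ and $b(G)=b$. Therefore $j=0$. Using this $G$ in \eqref{small}, we get
\begin{equation}\label{last}
Z\le t_k(G)-\tau\le0.075 .
\end{equation}

(d) \emph{We have $Z=0$.} The boundary angles of $\Gamma$ and $G$ differ by at most $\pi S<0.41$ in total. After a rotation, corresponding boundary edges thus differ in direction by less than $\pi/6$. A linear function whose level lines bisect two lattice directions rises and falls along both boundaries in the same way. Hence the vertices of $G$ correspond to vertices of $K$. For each side of $G$, choose a side of $K$ between the corresponding vertices. Its direction lies between those of the edges of $\Gamma$ which it spans. So the angles between consecutive chosen normals differ from the $\Theta_i$ by at most $\pi S$ in total.

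Let $\omega_i$ be the angle from the $i$th chosen normal to the nearest normal of $P$. If $\omega_i>0$, erect on the chosen side the triangle whose legs are parallel to the two sides of $P$ with neighbouring normals. Its area is at least $\tan\omega_i\ge\omega_i$. These triangles lie in $Q\setminus\operatorname{int}K$ and do not overlap. So $\sum\omega_i\le\|Q\|-\|K\|$. The nearest normals of $P$ therefore divide the circle into arcs $\Theta_i'$ with
\[
\Omega:=\sum_i|\Theta_i'-\Theta_i|\le\pi S+2\sum_i\omega_i\le\pi\sqrt3\,Z<0.41 .
\]
The differences $\Theta_i'-\Theta_i$ sum to zero, so each is less than $0.21$ in absolute value.

Let the $i$th arc consist of $m_i\ge1$ exterior angles of $P$. If $\Theta_i=2\pi/3$ and $m_i=1$, then $\tau-\pi\ge\tan0.94-0.94>\sqrt{12}-\pi$, contrary to \eqref{last}. So the derivative of $m_i\tan(\Theta/2m_i)$ at $\Theta=\Theta_i$ always lies in $[\frac12,\frac23]$. By convexity,
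\[
\tau\ge\sum_im_i\tan\frac{\Theta_i'}{2m_i}\ge t_k(G)-\frac{\Omega}{12}.
\]
With \eqref{last} this gives $Z\le\pi\sqrt3\,Z/12$. Hence $Z=0$ and $\tau=t_k(G)$. All edges of $\Gamma$ have length $2$, and $\|P\|=F_k(G)\ge g(n,k)$.
\end{proof}

Our final result shows that the error terms in Theorems \ref{main} and \ref{tri} are really present.

\begin{theorem}\label{neg}
In each of the following cases $A(n,k)<g(n,k)$, and no optimal packing has its centres in a lattice:
\begin{itemize}
\item[(a)] $k=3$ and $n=T_m-2$, for all large $m$;
\item[(b)] $k=4$, for all but $O(x^{7/8})$ of the integers $n\le x$;
\item[(c)] $k=5$, for infinitely many $n$.
\end{itemize}
Consequently, the optimal packings are Groemer packings for all $n\ge3$ if and only if $k\ge6$.
\end{theorem}
\begin{proof}
We first extend Oler's observation \cite{oler2} from triangles to any Groemer polygon $G$ with at most $k$ sides and more than two spare sites' worth of room, that is, to $n\le N(G)-2$. We claim that $A(n,k)<F_k(G)$.

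Remove two adjacent sites. Order the others so that each forms a lattice triangle of $G$ with two earlier or removed sites. In turn, move each point slightly towards the midpoint of these two sites. It stays in $G$, and it moves strictly away from its other neighbouring sites, which lie in the opposite closed half plane. If the moves are small enough, all distances exceed $2$ at the end. We can then shrink $G$ together with the points, which proves the claim.

By Theorems \ref{main} and \ref{tri}, it now suffices to show that a minimiser in \eqref{g} has $N(G)\ge n+2$. In case (a) this is clear.

(b) For large $n$ a minimiser has four sides. It is a parallelogram with sides $2i,2j$, or a trapezoid with shorter base $2i$ and legs $2j$. The quantity $p(G)^2-4\lambda_4\|G\|$ equals $16(i-j)^2$ or $4(2i-j)^2$, respectively. By \eqref{upper} it is $O(n^{3/4})$. So only $O(x^{1/2}x^{3/8})$ polygons occur as minimisers for $n\le x$. Each has $N(G)\in\{n,n+1\}$ for two values of $n$.

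(c) A Groemer pentagon is a lattice triangle of side $2s$ with corners of sides $2x,2y$ cut off. It has $b=3s-x-y$ and $2N-2-b=s^2-x^2-y^2$. Hence
\begin{equation}\label{form}
2(b^2+7b+14-14N)=(2s-3x-3y)^2+7(x-y)^2 .
\end{equation}
The choice $s=3t$, $x=y=t$ gives $b=7t$ and $N_0=(7t^2+7t+2)/2$ sites. Put $n=N_0-6$. Suppose a minimiser has $N=N_0-i$ with $i\in\{5,6\}$, and $b=7t+j$. Minimality gives $(2-\sqrt3)j\le6\sqrt{12}$, so $j\le77$. The left side of \eqref{form} is
\[
28tj+2j^2+14j+28i .
\]

For $j<0$ and large $t$ this is negative. A number of the form $v^2+7w^2$ cannot be divisible exactly once by a prime modulo which $-7$ is a nonresidue. For $j=0$ the values $140$ and $168$ are excluded in this way by the primes $5$ and $3$. To the pairs $(i,j)$ with $1\le j\le77$, assign distinct such primes greater than $77$. By the Chinese remainder theorem, for infinitely many $t$ each of the corresponding values is divisible exactly once by its prime. For these $t$, every minimiser has $N\ge n+2$.
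\end{proof}

\section{Final discussions}
For $k=4,5$ we have not found the exact size of $g(n,k)-A(n,k)$, and we have not computed $n_0$. When the best Groemer polygon has at least two spare sites, the difference is positive and at most $\exp(-n^c)$. Is there a lower bound of the same form? When it has at most one spare site, we expect the difference to vanish for large $n$. For triangles and one spare site, the corresponding statement is Conjecture 2 of \cite{en}. Theorem \ref{tri} confirms it only up to $\exp(-m^c)$, while \cite{wyz} proves it exactly among equilateral triangles.

We also expect Theorem \ref{neg}(c) to hold for almost all $n$. By Theorem \ref{main}, this would follow from suitable information on the gaps between the values of the form in \eqref{form}.

The main case of Problem \ref{pr} that stays open is $k=3$ with $n$ far from a triangular number. Groemer triangles have only one parameter, so they may waste an area of order $\sqrt n$. A crack across the whole packing has a cost of the same order, and Proposition \ref{rig} does not reach this range. For fixed $0<t<1$ and $n=T_m+\lfloor tm\rfloor$, does $(A(n,3)-\sqrt{12}\,n)/\sqrt n$ converge as $m\to\infty$, and to what function of $t$?

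\end{document}
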